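# The Number of Break Points in the Graphical Approach to an Investment Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how many linear pieces the Bellman function of the project investment problem can have. If the profit functions have $k_1\ge\dots\ge k_n$ pieces and $N=\prod k_j$, the maximum is $\Theta(N\alpha(\min\{k_1,N/k_1\}))$. Here $\alpha$ is the inverse Ackermann function, and the constants do not depend on $n$. Tight bounds are also given for continuous profit functions with a fixed number of pieces and for identical non-decreasing profit functions. For continuous non-decreasing functions with prescribed slopes, we characterize when the number of pieces is polynomial. Under a non-uniform exponential lower bound for Subset Sum, these are the only classes of slopes for which the problem is polynomially solvable.

## 1 Introduction

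In the project investment problem, an integer budget $A$ is divided among $n$ projects. An integer amount $x$ given to project $j$ yields the profit $f_j(x)$, where $f_j$ is piecewise linear. The optimal profit is $F_n(A)$, where the Bellman functions are

$$F_j(t)=\max\Big\{\sum_{i=1}^j f_i(x_i):\ \sum_{i=1}^j x_i\le t,\ x_i\in\mathbb Z_{\ge0}\Big\},\qquad t=0,1,\dots,A. \tag{1}$$

For a function $\varphi$ on an interval of integers, the *number of pieces* $|\varphi|$ is the least number of subintervals in a partition such that $\varphi$ is affine on each of them.

Gafarov, Dolgui, Lazarev and Werner [1] solve this problem by a graphical algorithm (GrA), which stores each $F_j$ by its break points (they write $A-t$ for our $t$). Their running time is $O(\sum k_j)$ times the largest number of stored pieces, where $k_j$ is the number of pieces of $f_j$. They point out that the GrA, in contrast to dynamic programming, is not slowed down by scaling the data. So it is natural to ask how large $|F_n|$ can be when the budget is unrestricted, and for which shapes of the profit functions it stays polynomial.

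For non-decreasing step functions, the answer is $\prod k_j$, as for the lists of Nemhauser and Ullmann [2]. Sloped pieces can cross, and this creates further break points. For $n=2$, the question is essentially one about the Minkowski sum of two monotone polygons, whose worst-case complexity is $\Theta(k_1k_2\,\alpha(\min\{k_1,k_2\}))$ by Hernández Barrera [3]; see also Har-Peled et al. [4]. If this bound is applied stage by stage, a constant factor and a factor $\alpha$ are lost in each of the $n-1$ stages. We are not aware of an earlier tight bound for an arbitrary number of nonconvex summands.

In this paper, we prove the following results.

* For arbitrary profit functions with $k_1\ge\dots\ge k_n$ pieces and $N=\prod k_j$, the maximum of $|F_n|$ is $\Theta(N\alpha(\min\{k_1,N/k_1\}))$. Thus, the constant and the factor $\alpha$ are paid only once.
* For continuous functions with integer break points and a fixed number $\ell$ of pieces each, the maximum is $\Theta(((\ell+1)/2)^n)$ for odd $\ell$ and $\Theta(n(\ell/2)^n)$ for even $\ell$, with constants depending on $\ell$.
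* For $n\ge2$ copies of one non-decreasing function with $k$ pieces, the maximum is $\Theta\big(\binom{n+k-1}{n}\alpha(\lceil k/n\rceil)\big)$.
* For continuous non-decreasing functions with prescribed rational slopes and $L$ pieces in total, the maximum lies between $P$ and $3LP$, where $P$ is easily computed from the slopes. The problem can be solved in time polynomial in $P$ and the input length, and it contains Subset Sum with $\lfloor\log_3P\rfloor$ numbers.

Section 2 collects basic facts. The upper bound is proved in Section 3 and the lower bounds in Section 4, followed by an example in Section 5. Sections 6 and 7 deal with identical projects and prescribed slopes. All implied constants are absolute unless stated otherwise.

## 2 Bellman functions and envelopes

Let $B(k_1,\dots,k_n)$ be the maximum of $|F_n|$ over all $A$ and all profit functions with $|f_j|\le k_j$. Let $B^c(\ell_1,\dots,\ell_n)$ be the maximum when each $f_j$ is the restriction of a continuous function with integer break points and at most $\ell_j$ linear pieces. Linear interpolation between the integers adds at most one piece between two neighboring pieces. Hence

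$$B(k_1,\dots,k_n)\le B^c(2k_1-1,\dots,2k_n-1). \tag{2}$$

Two observations will be used for counting pieces.

(O1) Let $J_1<\dots<J_b$ be disjoint intervals of at least three integers each. If $\varphi$ is affine on each $J_i$, with different affine functions on $J_i$ and $J_{i+1}$, then $|\varphi|\ge b$. Indeed, a partition needs a cut between the penultimate point of $J_i$ and the second point of $J_{i+1}$.

(O2) If $\varphi$ has at least $b$ pieces on each of $c$ disjoint intervals, then $|\varphi|>c(b-1)$.

For continuous piecewise linear functions $g_j$ on the real interval $[0,A]$, let

$$G(t)=\max\Big\{\sum_j g_j(x_j):\ \sum_j x_j=t,\ x_j\in\mathbb R_{\ge0}\Big\},\qquad t\in[0,A]. \tag{3}$$

The *pieces* of a function of a real variable are the maximal intervals of positive length on which it is affine. Their end points are its *break points*, and their number is again denoted by $|\cdot|$.

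**Lemma 1** *The maximum in (3) is attained by a vector in which at most one $x_j$ is not a break point of $g_j$. The function $G$ is continuous and piecewise linear.*

**Proof.** Suppose that two coordinates of an optimal vector are interior to pieces. The objective is affine, and hence constant, under small transfers between them. We continue such a transfer until one of them reaches a break point, and repeat. So $G$ is the upper envelope of finitely many segments. It is Lipschitz continuous since the $g_j$ are. □

Let the $g_j$ be the interpolations of the $f_j$, together with a dummy project $g_0\equiv0$ for the unused budget. By Lemma 1, $F_n(t)=G(t)$ for integer $t$, and so $|F_n|\le|G|$. If all $f_j$ are non-decreasing, the dummy project is not needed.

**Lemma 2** *A uniform limit of continuous functions on $[0,A]$ with at most $b$ pieces has at most $b$ pieces.*

**Proof.** Pass to a subsequence along which the break points converge. Between their limits, the limit function is affine. □

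Hence, in upper bounds for $|G|$, we may subdivide the pieces of the $g_j$ and perturb their slopes.

We take $\alpha\ge1$, and use that $\alpha$ is non-decreasing and $\alpha(x^2)=O(\alpha(x))$. The upper envelope of $h$ non-vertical segments has $O(h\alpha(h))$ pieces (Hart and Sharir [5]). For every $h$, there are $h$ segments whose envelope has $\Omega(h\alpha(h))$ pieces (Wiernik and Sharir [6]). The following consequence of [5] is standard, cf. [7].

**Lemma 3** *Let $E$ non-vertical segments be divided into $c$ families. Suppose that, in each family, the segments are parallel or their projections to the horizontal axis have disjoint interiors. Then the upper envelope has $O(E\alpha(c))$ pieces, and at most $2E$ pieces if $c=1$.*

**Proof.** The envelope of one family can change its affine function only at an end point of a segment. This settles $c=1$. In general, we may assume $c\le E$. Replace each family by the pieces of its envelope, which gives at most $2E$ segments. Cut the plane into $O(E/c)$ open vertical strips with at most $c$ end points each. At most $c$ segments span a strip, so at most $2c$ meet it. By [5], each strip contributes $O(c\alpha(c))$ pieces. □

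## 3 An upper bound

A *price* is a real number $\sigma$ different from all slopes of the $g_j$. At the price $\sigma$, a piece is *rising* if its slope exceeds $\sigma$, and *falling* otherwise. A *peak* of $g_j$ is the left end point of a maximal run of consecutive falling pieces. Let $p_j(\sigma)$ be the number of peaks of $g_j$, and let

$$P(\sigma)=\prod_j p_j(\sigma).$$

In this section, $g_j$ has exactly $\ell_j$ pieces, and all $L=\sum\ell_j$ slopes are distinct. Denote them by $s_1>\dots>s_L$, and choose prices

$$\sigma_0>s_1>\sigma_1>\dots>s_L>\sigma_L .$$

The piece with slope $s_r$ has *rank* $r$ and belongs to project $j(r)$. An *edge of rank $r$* is the graph of this piece, translated by $\sum_{i\ne j(r)}(x_i,g_i(x_i))$ and restricted to $t\le A$, where each $x_i$ is a peak of $g_i$ at the price $\sigma_r$. The number of these edges is at most

$$E_r=\prod_{i\ne j(r)}p_i(\sigma_r).$$

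Selecting segments by matching slopes in this way goes back to the convolution of Guibas, Ramshaw and Stolfi [8].

**Lemma 4** *(a) All edges lie on or below the graph of $G$, and they cover all but finitely many of its points.*

*(b) For every price $\sigma$, the slope of $G$ drops from above $\sigma$ to below $\sigma$ at no more than $P(\sigma)$ break points.*

**Proof.** (a) The points of an edge come from feasible vectors. Suppose that $t$ is not a sum of break points, one from each function. By Lemma 1, some optimal vector has exactly one coordinate $x_j$ interior to a piece, say of rank $r$. Let $i\ne j$. A transfer from $j$ to $i$ does not increase the profit, so the slope of $g_i$ to the right of $x_i$ is less than $s_r$. If $x_i>0$, the opposite transfer shows that the slope to the left of $x_i$ exceeds $s_r$. Thus $x_i$ is a peak at the price $\sigma_r$.

(b) Let $x$ be optimal at such a break point $t$. By increasing $x_j$ alone, we see that the right slope of $g_j$ at $x_j$ is at most the right slope of $G$ at $t$. If $x_j>0$, decreasing $x_j$ shows that its left slope is at least the left slope of $G$. So every $x_j$ is a peak at the price $\sigma$, and $t=\sum x_j$ has at most $P(\sigma)$ possible values. □

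In particular, all slopes of $G$ are among $s_1,\dots,s_L$. The next lemma allows us to treat different ranges of slopes separately. A related charging to concave vertices is used for two functions in [9].

**Lemma 5** *Let $R=\{a,\dots,b\}$ be an interval of ranks, and let $H$ be the upper envelope of the edges with ranks in $R$. Then at most $|H|+P(\sigma_b)$ pieces of $G$ have a slope $s_r$ with $r\in R$.*

**Proof.** List these pieces from left to right. By Lemma 4(a), each of them contains an interval on which $G$ coincides with an edge of rank in $R$, and therefore with $H$. Assign to it a piece of $H$ which overlaps this interval. The assignment preserves the order from left to right.

Suppose that two successive members $\pi,\pi'$ of the list are assigned to the same piece of $H$, lying on a line $\lambda$. Then $G=\lambda$ on $\pi$ and $\pi'$, and $G\ge\lambda$ between them. There are other pieces of $G$ between them, and none of these has its rank in $R$. The first has a slope at least that of $\lambda$, and hence above $\sigma_b$. The last has a slope at most that of $\lambda$ and a rank outside $R$, and hence a slope below $\sigma_b$. So a break point counted in Lemma 4(b) lies between $\pi$ and $\pi'$. This can happen for at most $P(\sigma_b)$ pairs. □

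We now show that $P(\sigma_r)$ is large only in a short range of ranks. Let

$$m_j=\lceil \ell_j/2\rceil,\qquad M=\prod_j m_j,\qquad \rho=\sum_{j:\ \ell_j\text{ even}}\frac1{m_j},\qquad \kappa=\min\Big\{\max_j m_j,\ \frac{M}{\max_j m_j}\Big\}. \tag{4}$$

Let $r_j$ be the number of pieces of $g_j$ with rank at most $r$, and put

$$\tau(r)=\sum_j\frac{r_j}{m_j},\qquad J=\Big[\sum_j\frac{m_j-1}{m_j},\ \sum_j\frac{\ell_j-m_j}{m_j}\Big].$$

The interval $J$ has length $\rho$, and $\tau(r)-\tau(r-1)=1/m_{j(r)}$.

**Lemma 6** *We have $p_j(\sigma_r)\le m_j$ for all $j$. With $\Delta=\operatorname{dist}(\tau(r),J)$, we have*

$$P(\sigma_r)\le Me^{-\Delta},\qquad E_r\le\frac{M}{m_{j(r)}}\,e^{1-\Delta}.$$

**Proof.** At the price $\sigma_r$, the function $g_j$ has $r_j$ rising and $\ell_j-r_j$ falling pieces. Therefore

$$p_j(\sigma_r)\le\min\{r_j+1,\ \ell_j-r_j\}=m_j-d_j\le m_je^{-d_j/m_j},$$

where $d_j\le m_j$ is the distance from $r_j$ to $[m_j-1,\ell_j-m_j]$. Moreover, $\sum d_j/m_j\ge\Delta$. Multiplying over all $j$ gives the first bound. Omitting $j(r)$ reduces this sum by at most $1$, which gives the second. □

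**Theorem 1** *With the notation (4),* $B^c(\ell_1,\dots,\ell_n)=O\big(M(1+\rho)\,\alpha(\kappa)\big)$.

**Proof.** The dummy project has one piece and does not change $M$, $\rho$ or $\kappa$. By Lemma 2, it suffices to bound $|G|$ under the assumptions of this section.

For an integer $q$, let $R_q=\{r\ge1:\ q-1<\tau(r)\le q\}$ and $w_q=e^{-\operatorname{dist}(q,J)}$. Each non-empty $R_q$ is an interval of ranks. Since the increments of $\tau$ are at most $1$,

$$\sum_{r\in R_q}\frac1{m_{j(r)}}\le2. \tag{5}$$

By Lemma 6 and (5), there are $O(Mw_q)$ edges with ranks in $R_q$, and $P(\sigma_r)=O(Mw_q)$ for $r\in R_q$.

Let $m_1$ be the largest $m_j$, and let $Q=M/m_1$. We divide these edges into families in two ways. First, (5) gives $|R_q|\le2m_1$, and edges of equal rank are parallel. So $2m_1$ families suffice.

Second, $m_j\le Q$ for $j\ne1$. By (5), at most $2Q$ ranks in $R_q$ belong to projects other than project 1, and each gives one parallel family. The remaining ranks of $R_q$ form at most $2Q+1$ runs of consecutive ranks. Within a run, the peaks of the other projects do not change, and they can be chosen in at most $Q$ ways. For a fixed run and a fixed choice, the edges are different pieces of one translate of $g_1$, so they form a family. Thus $2Q+(2Q+1)Q\le5Q^2$ families suffice.

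The better of the two divisions has at most $5\kappa^2$ families. By Lemmas 3 and 5, $G$ has $O(Mw_q\alpha(\kappa))$ pieces with ranks in $R_q$. Finally, $\sum_q w_q=O(1+\rho)$, since $J$ has length $\rho$. □

## 4 Lower bounds

The first construction overlays the segments of [6] by means of equally spaced translations. This idea is known from the case of two summands [3, 4].

**Lemma 7** *For all sufficiently large integers $I$ and $Q$, there are an integer $D$ and a non-decreasing function $\varphi$ on $\mathbb Z_{\ge0}$ with the following properties. We have $\varphi(0)=0$ and $\varphi(x)=I$ for $x\ge ID$, the function $\varphi$ has at most $5I$ pieces on $x<ID$, and*

$$\Phi(t)=\max\{z+\varphi(t-zD):\ z\in\{0,\dots,Q-1\},\ zD\le t\}$$

*has $\Omega(IQ\,\alpha(\min\{I,Q\}))$ pieces on $0\le t<(I+Q)D$.*

**Proof.** Let $h=\lfloor\min\{I,Q\}/2\rfloor$, and place the $h$ segments of [6] in the open unit square. Join both ends of each segment to the horizontal axis by steep segments, and continue along the axis. We get continuous functions $\psi_0,\dots,\psi_{h-1}$ on $[0,1]$ with five pieces each, vanishing at $0$ and $1$. If the added segments are steep enough, $\max_a\psi_a$ has $\Omega(h\alpha(h))$ pieces. For a large $C$, each function $\varphi_a(y)=y+\psi_a(y)/C$ increases from $0$ to $1$. By (O1), for a large $D$, the function $\max_a\varphi_a(y/D)$ has $\Omega(h\alpha(h))$ pieces on $y=0,\dots,D-1$. Define

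$$\varphi(iD+y)=i+\varphi_{i\bmod h}(y/D),\qquad 0\le i<I,\quad 0\le y<D.$$

Consider $t=cD+y$ with $0\le y<D$, and put $i=c-z$. A term of the maximum with $i<I$ equals $c+\varphi_{i\bmod h}(y/D)$, and a term with $i\ge I$ is at most $c$. If $h-1\le c\le I+Q-1-h$, the admissible indices $i<I$ include $h$ consecutive integers. Then

$$\Phi(cD+y)=c+\max_a\varphi_a(y/D).$$

There are more than $\max\{I,Q\}$ such values of $c$, and (O2) completes the proof. □

**Theorem 2** *Let $k_1\ge\dots\ge k_n\ge1$ and $N=\prod k_j$. Then*

$$B(k_1,\dots,k_n)=\Theta\big(N\,\alpha(\min\{k_1,N/k_1\})\big).$$

*The lower bound is attained by non-decreasing functions.*

**Proof.** The upper bound follows from (2) and Theorem 1, since $\ell_j=2k_j-1$ gives $m_j=k_j$ and $\rho=0$.

For the lower bound, we use the staircases

$$f_j(x)=Q_j\min\{\lfloor x/(Q_jD)\rfloor,\ k_j-1\}. \tag{6}$$

With $Q_j=k_1\cdots k_{j-1}$, $D=3$ and $A=3N-1$, they give $F_n(t)=\lfloor t/3\rfloor$, which has $N$ pieces. This suffices if $\min\{k_1,N/k_1\}$ is bounded by a constant.

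Otherwise, apply Lemma 7 with $I=\lfloor(k_1-1)/5\rfloor$ and $Q=N/k_1$. Take $A=(I+Q)D$ and $f_1=\varphi$. For $j\ge2$, use (6) with $Q_j=k_2\cdots k_{j-1}$. The possible total profits of projects $2,\dots,n$ are $z=0,\dots,Q-1$, and the least cost of the profit $z$ is $zD$. Hence $F_n=\Phi$. □

For continuous functions, the term $\rho$ in Theorem 1 is necessary.

**Lemma 8** $B^c(\ell_1,\dots,\ell_n)\ge M(1+\rho)$.

**Proof.** Take the staircases (6) with $m_j$ in place of $k_j$, where $Q_j=m_1\cdots m_{j-1}$, $D=3n+3$ and $A=MD-1$. For even $\ell_j$, replace the value $0$ on the lowest step by $u_j\min\{x,3\}$. Here the $u_j$ are distinct positive numbers with $3\sum u_j<1$. The interpolation of $f_j$ has at most $\ell_j$ pieces.

Let $t=cD+y$ with $0\le c<M$ and $0\le y<D$. The added profits sum to less than $1$, so an optimal solution selects steps $i_j$ with $\sum i_jQ_j=c$. This determines the $i_j$. Let $d(c)$ be the number of projects with even $\ell_j$ and $i_j=0$. The remaining $y$ units go to these projects, three units each, in decreasing order of $u_j$. This gives $d(c)$ intervals with distinct positive slopes, followed by one on which $F_n$ is a constant smaller than $c+1$. Each of them has at least three points. By (O1),

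$$|F_n|\ge\sum_{c=0}^{M-1}(1+d(c))=M(1+\rho).\qquad\square$$

**Theorem 3** *With the notation (4), $B^c(\ell_1,\dots,\ell_n)$ is $\Omega(M(\alpha(\kappa)+\rho))$ and $O(M(1+\rho)\alpha(\kappa))$. These bounds have the same order if $\rho$ or $\kappa$ is bounded. In particular, for fixed $\ell$,*

$$B^c(\ell,\dots,\ell)=\begin{cases}\Theta\big(((\ell+1)/2)^n\big)&\text{if }\ell\text{ is odd},\\ \Theta\big(n(\ell/2)^n\big)&\text{if }\ell\text{ is even},\end{cases}$$

*with constants depending on $\ell$.*

**Proof.** Since $2m_j-1\le\ell_j$, (2) gives $B^c(\ell_1,\dots,\ell_n)\ge B(m_1,\dots,m_n)$. Now apply Theorem 2, Lemma 8 and Theorem 1. □

**Corollary 1** *If the profit functions have $K$ pieces in total and $n$ is unrestricted, the maximum of $|F_n|$ is $\Theta(3^{K/3})$. For continuous functions with integer break points, it is $\Theta(2^{K/3})$.*

**Proof.** The lower bounds use $\lfloor K/3\rfloor$ projects with three pieces each. For the upper bounds, we have $k\le3^{k/3}$ and $\lceil\ell/2\rceil\le2^{\ell/3}$ for positive integers. Up to a constant, these inequalities remain true with an extra factor $\alpha(k)$ or $\alpha(\ell)$ on the left, which we use for the largest project. For even $\ell$, we have $\ell/2\le0.8\cdot2^{\ell/3}$. If $v$ of the $\ell_j$ are even, then $\rho\le v$, and $(1+v)\,0.8^{v-1}$ is bounded. □

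## 5 Example

We illustrate Lemma 8 for $n=2$ and $\ell_1=\ell_2=4$, with all profits multiplied by 10. Let $A=35$ and

$$f_1(x)=\begin{cases}2\min\{x,3\},&x\le8,\\10,&x\ge9,\end{cases}\qquad f_2(x)=\begin{cases}\min\{x,3\},&x\le17,\\20,&x\ge18.\end{cases}$$

The interpolations have the slopes $(2,0,4,0)$ and $(1,0,17,0)$. We have $M=4$ and $\rho=1$. The $M(1+\rho)=8$ pieces of $F_2$ are given in Table 1.

Table 1: Function $F_2(t)$

| $t$ | 0–2 | 3–5 | 6–8 | 9–11 | 12–17 | 18–20 | 21–26 | 27–35 |
|---|---|---|---|---|---|---|---|---|
| first value | 0 | 6 | 9 | 10 | 13 | 20 | 26 | 30 |
| slope | 2 | 1 | 0 | 1 | 0 | 2 | 0 | 0 |

At the price $3$, the peaks are $\{0,9\}$ and $\{0,18\}$. Each of their four sums is followed by the first pieces of the projects which are still at $0$. For $n$ such projects, there are $2^n$ sums, each followed on average by $n/2$ first pieces. This explains the factor $n$ in Theorem 3.

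## 6 Identical projects

Let $\mu(y,n)=\binom{y+n-1}{n}$ be the number of multisets of size $n$ from a set of $y$ elements. For identical projects, $\mu(k,n)$ replaces $N$, and the factor $\alpha$ disappears as soon as $n$ is comparable to $k$.

**Theorem 4** *Let $n\ge2$. Over all instances with $f_1=\dots=f_n=f$, where $f$ is non-decreasing and $|f|\le k$, the maximum of $|F_n|$ is $\Theta(\mu(k,n)\,\alpha(\lceil k/n\rceil))$.*

**Proof.** *Upper bound.* By Lemma 2, we may consider $n$ copies of a continuous function $g$ with $2k-1$ distinct slopes $s_1>\dots>s_{2k-1}$. Choose prices $\sigma_r$ as before. Let $Y_r$ be the set of break points $x<A$ of $g$ whose right slope is at most $s_r$ and, if $x>0$, whose left slope is at least $s_r$. Counting the pieces to their left and to their right gives

$$|Y_r|\le y_r:=\min\{r+1,\ 2k-r\}\le k.$$

The peaks at the price $\sigma_r$ belong to $Y_r$. Define the edges of rank $r$ by translating the $r$-th piece by sums of $n-1$ points $(x,g(x))$ with $x\in Y_r$. There are at most $\mu(y_r,n-1)$ of them. The transfer argument of Lemma 4(a), now with weak inequalities, applies to these edges. In Lemma 4(b), a break point is a sum of $n$ peaks of $g$, so $P(\sigma_r)$ can be replaced by $\mu(y_r,n)$. Lemma 5 follows with the same replacement.

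Let $\beta=\lceil k/n\rceil$. On each of the ranges $r<k$ and $r\ge k$, the sequence $y_r$ is strictly monotone. Divide each range into groups $q=0,1,\dots$ given by $k-(q+1)\beta<y_r\le k-q\beta$. A group has at most $\beta$ slopes and at most

$$\sum_{y=1}^{k-q\beta}\mu(y,n-1)=\mu(k-q\beta,n)$$

edges. For $y\le k$, we have $\mu(y-1,n)/\mu(y,n)\le k/(k+n)$. Since $(1+n/k)^\beta\ge2$, this gives $\mu(k-q\beta,n)\le2^{-q}\mu(k,n)$. By Lemmas 3 and 5, the group contributes $O(2^{-q}\mu(k,n)\alpha(\beta))$ pieces. We sum over $q$.

*Lower bound.* The budget is taken sufficiently large. For a finite set $Z\ni0$ of non-negative integers, let $f_Z(x)=\max\{z\in Z:zD\le x\}$. If $D=3$ and $Z$ consists of $0$ and $k-1$ distinct powers of $n+1$, then $f=f_Z$ gives $\mu(k,n)$ steps. This suffices if $k/n$ is bounded by a constant.

Otherwise, apply Lemma 7 with $I=Q=\lfloor k/(14n)\rfloor$. Let $k'=k-6I-1$, and choose an integer $\Lambda>nI$. Let $S$ consist of $0$ and $k'-1$ distinct numbers from $\Lambda,\Lambda^2,\dots$, and let $W,W'$ be two further such numbers. Put

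$$Z=S\cup\{W,\dots,W+I\}\cup\{W',\dots,W'+I-1\}.$$

Let $f=f_Z$, except that $f(WD+x)=W+\varphi(x)$ for $0\le x<ID$. Then $f$ is non-decreasing and has at most $k'+6I+1=k$ pieces.

Without loss of profit, every investment can be reduced so that it lies in $[WD,(W+I)D]$ or equals $zD$ with $z\in Z$. It then has a *base* $b\in S\cup\{W,W'\}$ such that its profit and its cost divided by $D$ both lie in $[b,b+I]$. The sums of two different multisets of $n$ bases differ by at least $\Lambda$.

Let $w$ be the sum of $W$, $W'$ and $n-2$ elements of $S$, and consider a budget $wD+t$ with $0\le t<2ID$. A sum of bases larger than $w$ is infeasible, and a smaller one gives a profit below $w$. So one copy has the base $W$, one has the base $W'$, and the other investments are fixed. Hence $F_n(wD+t)=w+\Phi(t)$.

There are $\mu(k',n-2)$ choices of $w$, so (O2) gives $|F_n|=\Omega(\mu(k',n-2)I^2\alpha(I))$. Since $k'\ge k(1-\frac1{2n})$, we have $\mu(k',n-2)\ge\mu(k,n-2)/2$. Finally,

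$$\frac{\mu(k,n)}{\mu(k,n-2)}=\frac{(k+n-1)(k+n-2)}{n(n-1)}=O(I^2).\qquad\square$$

## 7 Prescribed slopes

The concluding remarks of [1] note that the graphical approach gives a polynomial algorithm for some problems and not for others. In this section, we locate this boundary for the investment problem in terms of the slopes.

A *pattern* $U$ consists of $n$ lists of non-negative rational numbers, where neighbors in a list are distinct. Let $L$ be the total number of entries and $\|U\|\ge2$ the encoding length. An instance *has the pattern $U$* if each $f_j$ is continuous on $[0,A]$, $f_j(0)=0$, and the slopes of $f_j$ are those of the $j$-th list, in this order. The budget and the positive integer lengths of the pieces are arbitrary. The numbers $p_j(\sigma)$ depend only on $U$, and we put

$$P(U)=\max_\sigma\prod_j p_j(\sigma)\ge1.$$

At most $L+1$ prices have to be tested. A maximizing price is positive, and it can be chosen rational and of polynomial length.

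**Lemma 9** *For every instance with the pattern $U$, the function (3) with $g_j=f_j$ has at most $3LP(U)$ pieces.*

**Proof.** Suppose first that all slopes are distinct. The piece of rank $r$ is falling at the price $\sigma_{r-1}$. So $p_{j(r)}(\sigma_{r-1})\ge1$ and $E_r\le P(\sigma_{r-1})$. By Lemmas 3 and 5, at most $2E_r+P(\sigma_r)\le3P(U)$ pieces of $G$ have the slope $s_r$.

By Lemma 2, it remains to break ties without increasing $P(U)$. Consider the pieces with a common slope. No two of them are neighbors. When one of them turns from falling to rising, the number of peaks of its function changes by the number of its falling neighbors minus one. This change does not depend on the order in which the tied pieces turn. Perturb their slopes so that, as the price decreases, the changes $-1$ come first, then the changes $0$, and then the changes $+1$. The product $\prod p_j$ is then first non-increasing and afterwards non-decreasing. So it never exceeds the larger of its initial and final values. □

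**Lemma 10** *Let $\sigma>0$ be a rational price and $T$ a positive integer. Let $X_j\subseteq\{0,\dots,T-1\}$ be sets with $0\in X_j$ and at most $p_j(\sigma)$ elements. In polynomial time, one can find numbers $c_j\in\{0,1\}$ and positive rational lengths for the pieces such that $A=T+\sum c_j$ and each function $f_j(x)-\sigma x$ attains its maximum over $[0,A]$ exactly on $c_j+X_j$.*

**Proof.** The $j$-th list consists of alternating rising and falling runs, and $p_j(\sigma)$ of them are falling. If it starts with a rising run, give this run the total length $c_j=1$. Otherwise, let $c_j=0$. For each two successive elements $x<x'$ of $X_j$, use the next falling run and the next rising run. Divide the length $x'-x$ between them so that $f_j(x)-\sigma x$ loses on the first exactly what it gains on the second. Within each of these runs, the pieces get equal lengths.

After this, the next piece exists and is falling, and a length of at least $1$ remains. Let $\sigma-\delta$ be its slope, and let $u$ be the largest slope in $U$. The later pieces, if there are any, share the length $\eta=\delta/(2\delta+2u)$, and this piece gets the rest. Since $\delta(1-\eta)>u\eta$, the maximum is not reached again. □

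**Theorem 5** *Let $U$ be a pattern.*

*(a) For every instance with the pattern $U$, the projects can be numbered so that $|F_j|\le3LP(U)$ for all $j$. An optimal solution can be found in time polynomial in $P(U)$ and the input length.*

*(b) Some instance with the pattern $U$ has $|F_n|\ge P(U)$.*

*(c) Subset Sum with at most $\log_3P(U)$ positive integers reduces to the investment problem with the pattern $U$, in time polynomial in $\|U\|$ and the length of the Subset Sum instance.*

**Proof.** (a) We have $p_j(\sigma)\ge1$ exactly if $\sigma$ exceeds the smallest slope of $f_j$. Let project 1 be one whose smallest slope is largest. Then $p_1(\sigma)\ge1$ implies $p_j(\sigma)\ge1$ for all $j$, and so $\prod_{i\le j}p_i(\sigma)\le P(U)$ for all $j$ and $\sigma$. By Lemma 9, the function $G_j$ defined by (3) for the first $j$ projects has at most $3LP(U)$ pieces. It agrees with $F_j$ on the integers.

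We use the graphical recursion, keeping non-integer break points as they are. By Lemma 1, $G_j$ is the upper envelope of the $O(L|G_{j-1}|)$ segments obtained by adding a vertex of the graph of $f_j$ to a piece of $G_{j-1}$, or vice versa. Again by Lemma 1, every piece of $G_j$ lies on the line of an input piece translated by a sum of input vertices. So all numbers have polynomial length. To backtrack, we maximize $f_j(x)+G_{j-1}(t-x)$ over the integers $x\in[0,t]$ by testing the integers next to its break points.

For (b) and (c), let $\sigma$ attain $P(U)$ and write $p_j=p_j(\sigma)$. In an instance from Lemma 10, let $\Gamma$ be the sum of the maxima of the functions $f_j(x)-\sigma x$. Then

$$G(t)\le\sigma t+\Gamma,\quad\text{with equality exactly for } t\in\textstyle\sum c_j+X_1+\dots+X_n. \tag{7}$$

Multiplying all lengths by a common denominator makes them integer and preserves the slopes.

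(b) Take $T=P(U)$ and $X_j=p_1\cdots p_{j-1}\cdot\{0,\dots,p_j-1\}$. Equality in (7) holds at exactly $P(U)$ points of $[0,A]$. No piece of $G$ contains two of them, since equality would then hold on an interval. So $|G|\ge P(U)$. After a sufficiently large scaling, (O1) gives $|F_n|\ge P(U)$.

(c) Let $T>0$ be the target. Since $\lfloor\log_2p\rfloor\ge\log_3p$ for every integer $p\ge1$, we can distribute the numbers so that project $j$ receives at most $\lfloor\log_2p_j\rfloor$ of them. They have at most $p_j\le L$ subset sums. If one of these equals $T$, the answer is yes. Otherwise, let $X_j$ consist of those smaller than $T$. By (7), the answer is yes exactly if $G(A)=\sigma A+\Gamma$. After scaling, $G(A)$ is the integer optimum by Lemma 1. □

Consider the following non-uniform hypothesis, in the spirit of the exponential time hypothesis [10].

(H) There is a $\gamma>0$ such that, for all large $\nu$, every Boolean circuit deciding Subset Sum for $\nu$ numbers of $\nu^2$ bits has size at least $2^{\gamma\nu}$.

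**Corollary 2** *For a class $\mathcal U$ of patterns, consider the following statements.*

*(i) $P(U)$ is bounded by a polynomial in $\|U\|$ on $\mathcal U$.*

*(ii) $|F_n|$ is bounded by a polynomial in $\|U\|$ for all instances with a pattern $U\in\mathcal U$.*

*(iii) These instances can be solved in polynomial time.*

*Statements (i) and (ii) are equivalent and imply (iii). Under (H), all three are equivalent.*

**Proof.** The unconditional part is Theorem 5(a) and (b). Suppose that (iii) holds and (i) fails. For every $c$, choose $U\in\mathcal U$ with $P(U)>\|U\|^c$, and let $\nu=\lfloor\log_3P(U)\rfloor$. Fixing $U$ in Theorem 5(c) gives a circuit for $\nu$ numbers of size $(\|U\|+\nu)^{O(1)}\le2^{O(\nu/c)}\nu^{O(1)}$. Since $\nu\to\infty$ as $c\to\infty$, this contradicts (H). □

For example, suppose that the slopes of each function first increase and then decrease. Then $p_j(\sigma)\le2$, with equality only if $\sigma$ lies above the first and the last slope and below the largest slope of $f_j$. If each price lies in only $O(\log n)$ of these intervals, the problem is polynomially solvable for all lengths and budgets.

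## 8 Concluding Remarks

We determined the worst-case number of pieces of the Bellman function up to an absolute constant, both for arbitrary profit functions and for identical non-decreasing ones. The lower bounds apply to every algorithm that stores this function by its pieces. The upper bounds concern the function itself, and an implementation that inserts auxiliary break points may store more. For classes defined by slope patterns, under (H), the graphical recursion is polynomial whenever any algorithm is.

One case is left open. For continuous functions, the bounds of Theorem 3 differ by a factor of order $\min\{1+\rho,\alpha(\kappa)\}$. The exact order when both $\rho$ and $\kappa$ are unbounded remains to be found.
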